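\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\tilde\sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Convergence Proof for\\ Approximately Exact Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the linear convergence theorem of Fridovich-Keil and Recht for \emph{approximately exact line search} (AELS). The last two comparisons made by the search fix the sign of the slope at two points, and one integration turns these signs into a decrease of the objective. This single estimate covers the true gradient, finite differences, and random directions. It improves all three contraction factors and removes the additive error from the finite differencing bound. The same two signs also recover the original bound on function evaluations.
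\end{abstract}

\section{Introduction}
\label{sec:intro}

We study descent methods for the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is $m$-strongly convex and has $L$-Lipschitz gradient. Such a method picks a descent direction $d_k$ at the iterate $x_k$ and moves to
\begin{equation}
\label{eq:descent}
x_{k+1}=x_k+t_kd_k .
\end{equation}
Fridovich-Keil and Recht \cite{FR} proposed choosing $t_k$ by \emph{approximately exact line search} (AELS), which rescales a trial step by a fixed factor until the objective stops improving. Their main result \cite[Theorem~1]{FR} gives linear rates, independent of the initial step size, for three choices of $d_k$.

Their proof goes through the Armijo condition. It establishes rates for general Armijo searches, bounds the largest Armijo step and the exact line search step from both sides, controls the scaling of each kind of direction, and compares the AELS step with both auxiliary steps. Random directions are handled by a separate argument.

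We show that these intermediate results can be dropped. When AELS stops, the slope along the search line is still negative at the returned step and is already positive at a fixed multiple of it. A Lipschitz slope cannot change sign quickly, so the step is long, and integrating the slope gives the decrease. The direction enters only through the projection of $\nabla f(x_k)$ onto the search line, so each of the three cases reduces to estimating the length of a projection.

\subsection{Outline}
Section~\ref{sec:related} places the argument among earlier ones. Sections~\ref{sec:alg} and~\ref{sec:prelim} recall the algorithm and some standard inequalities. We state the results in Section~\ref{sec:results}, prove them in Section~\ref{sec:proofs}, and conclude in Section~\ref{sec:conclusions}.

\section{Related work}
\label{sec:related}

\paragraph{Bracketing methods}
AELS is due to \cite{FR}, as is the observation that it stops at three consecutive trial steps whose middle value is lowest. We reprove this fact and read it as a statement about slopes. Our count of function evaluations follows the bookkeeping of \cite{FR}.

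\paragraph{Comparison with exact line search}
The closest short argument we know is that of Stich, M\"uller, and G\"artner for random pursuit. They use convexity to show that a fixed fraction of the exact step earns the same fraction of the exact decrease \cite[Lemma~4.2]{SMG}, and they bound the exact decrease by comparison with the minimizer of a quadratic upper model \cite[Lemma~3]{SMG2}. Combined with the step size invariant of \cite{FR}, this would give our Lemma~\ref{lem:decrease} with $\beta^2$ in place of $\beta^2(2-\beta^2)$. That route is already much shorter than the one taken in \cite{FR}. Ours also removes the passage through the exact step and its decrease, which is where the factor $2-\beta^2$ is lost. The form of Lemma~\ref{lem:decrease} is the sufficient decrease condition of \cite{SMG2}, and we average over random directions as in \cite{SMG}.

Orseau and Hutter \cite{OH} analyze a different derivative-free search by comparison with the exact one. For exact line search itself, de Klerk, Glineur, and Taylor \cite{dKGT} treat gradients with relative error, and Omiya, Poirion, and Takeda \cite{OPT} treat random subspaces by comparison with a fixed step.

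\paragraph{Stationary point rules}
Curry's rule \cite{Curry} steps to the first zero of the slope. Bounding that zero from below by the Lipschitz condition, and using that the objective decreases up to it, is a classical idea; see \cite[Section~14.2]{OR} and \cite{WW} for this family of step size estimates. We borrow the idea. Our contribution is to apply it directly to the stopping tests of AELS and to derive the whole theorem from the result.

\section{The algorithm}
\label{sec:alg}

Fix $\beta\in(0,1)$. Given a point $x$ and a direction $d$ with $d^T\nabla f(x)<0$, write $h(s)=f(x+sd)$. Algorithm~\ref{alg:aels} is \cite[Algorithm~2]{FR} in this notation; computed values of $f$ are stored and reused. Step $k$ of \eqref{eq:descent} calls it with $T=t_{k-1}/\beta$, where $t_{-1}=T_0>0$ is arbitrary.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$h$, $T>0$, $\beta\in(0,1)$}
$t\gets T$\;
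$\alpha\gets 1/\beta$ if $h(T)\le h(0)$, and $\alpha\gets\beta$ otherwise\;
\textbf{repeat} $t\gets\alpha t$ \textbf{until} $h(t)\ge h(t/\alpha)$\;
\If{$t=T/\beta$}{
  $t\gets T$ and $\alpha\gets\beta$\;
  \textbf{repeat} $t\gets\alpha t$ \textbf{until} $h(t)>h(t/\alpha)$\;
}
\Return{$t$ if $\alpha<1$, and $\beta^2t$ otherwise}
\caption{Approximately exact line search \cite{FR}}
\label{alg:aels}
\end{algorithm}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Norms are Euclidean, $x_*$ is the minimizer of $f$, and $e_k=f(x_k)-f(x_*)$. We set
\[
q=\beta^2(2-\beta^2)\in(\beta^2,1),\qquad
\gamma=\frac{-d^T\nabla f(x)}{\norm{d}^2}>0,\qquad p=-\gamma d .
\]
Thus $p$ is the orthogonal projection of $\nabla f(x)$ onto the line spanned by $d$. We write $\gamma_k$ and $p_k$ for these quantities at step $k$.

\subsection{Function properties}
Our assumptions on $f$ are that, for some $0<m\le L$ and all $x,y$,
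\[
\norm{\nabla f(y)-\nabla f(x)}\le L\norm{y-x},\qquad
f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac m2\norm{y-x}^2 .
\]
Minimizing both sides of the second inequality over $y$ gives Polyak's inequality \cite{Polyak},
\begin{equation}
\label{eq:pl}
\norm{\nabla f(x)}^2\ge 2m\,(f(x)-f(x_*)).
\end{equation}
Adding the second inequality to its copy with $x$ and $y$ exchanged gives $(\nabla f(y)-\nabla f(x))^T(y-x)\ge m\norm{y-x}^2$. Hence $\norm{\nabla f(x)}\ge m\norm{x-x_*}$, and $h'$ is strictly increasing. Since $h'(0)=-\gamma\norm d^2$, we also have
\begin{equation}
\label{eq:slope}
(ms-\gamma)\norm d^2\le h'(s)\le(Ls-\gamma)\norm d^2\qquad(s\ge0).
\end{equation}

\subsection{Gradient approximation}
Let $g(x)$ be the forward difference approximation of $\nabla f(x)$ with radius $\sigma>0$. Its $i$th coordinate is the average of $\partial_if$ over the segment of length $\sigma$ leaving $x$ in the $i$th coordinate direction. This average is within $L\sigma/2$ of $\partial_if(x)$, which gives the standard bound (see also \cite{BCCS})
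\begin{equation}
\label{eq:fd}
\norm{g(x)-\nabla f(x)}\le L\sigma\sqrt n/2 .
\end{equation}

\section{Theoretical results}
\label{sec:results}

We keep the standing assumptions of \cite{FR}: each $d_k$ is a descent direction, and $\norm{x_k-x_*}\ge\Delta$ whenever a step is taken from $x_k$, where $\Delta>0$ is the termination tolerance. The three choices of direction are:
\begin{enumerate}
\item[(a)] \emph{True gradient:} $d_k=-\nabla f(x_k)$.
\item[(b)] \emph{Finite differences:} $d_k=-g(x_k)$, with $\sigma=2\ts m\Delta/(L\sqrt n)$ and $0<\ts<1$.
\item[(c)] \emph{Random direction:} $d_k=-\mu_kv_k$, where $v_k$ is a uniformly random unit vector independent of the past, and $\mu_k$ is any number with the sign of $v_k^T\nabla f(x_k)$.
\end{enumerate}

\subsection{Iteration complexity}

\begin{theorem}
\label{thm:main}
Let $\theta=1$, $1-\ts^2$, and $1/n$ in cases (a), (b), and (c), respectively. For every $T_0>0$, descent with AELS satisfies
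\[
\E[e_k]\le\Big(1-q\theta\,\frac mL\Big)^ke_0 ,
\]
where the expectation is needed only in case (c).
\end{theorem}

This contains the theorem of Fridovich-Keil and Recht, which we state with its original constants.

\begin{corollary}[{\cite[Theorem~1]{FR}}]
\label{cor:FR}
Put
\[
r=\beta^2\Big(1-\sqrt{1-\tfrac mL}\Big),\qquad
w=\frac{1-\ts}{(1+\ts)^2},\qquad
C=\frac{(1+\ts)^2}{(1-\ts)^2\,r}.
\]
Then $e_k\le(1-r)^ke_0$ in case (a), and $\E[e_k]\le(1-r/n)^ke_0$ in case (c). In case (b),
\[
e_{k+1}\le\min\Big\{(1-rw)^ke_0+C\ts\Delta L\norm{x_0-x_*},\;
\big(1-\tfrac{rw}2\big)^ke_0+C\ts^2m\Delta^2\Big\}.
\]
\end{corollary}

\subsection{Function evaluation complexity}

The companion bound on cost is not needed for convergence, but it follows with little extra work. As in \cite{FR}, evaluations used to form $d_k$ are not counted. Write $\ell(z)=\lceil\log_{1/\beta}z\rceil$.

\begin{theorem}
\label{thm:cost}
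Suppose that $0<A\le\gamma_j/L$ and $\gamma_j/m\le B$ for all $j<k$, where $k\ge1$. Then the first $k$ line searches evaluate $f$ at most
\[
k\big(4+\ell(B/A)\big)+\ell\Big(\max\Big\{\frac{\beta^2A}{T_0},\frac{T_0}{\beta B}\Big\}\Big)
\]
times.
\end{theorem}

If every $\gamma_j$ lies in $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, we may take $A=\frac{\gamma_{\min}}m(1-\sqrt{1-m/L})$ and $B=\frac{\gamma_{\max}}m(1+\sqrt{1-m/L})$. This gives exactly the bound of \cite[Theorem~2]{FR}.

\section{Proofs of theoretical results}
\label{sec:proofs}

\subsection{Iteration complexity}

We first read two signs off the stopping tests.

\begin{lemma}
\label{lem:signs}
Algorithm~\ref{alg:aels} terminates, and its output $t$ satisfies $h'(t)<0<h'(t/\beta^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:slope}, $h$ is strictly decreasing near $0$ and strictly increasing for large $s$, so each loop ends.

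If the second loop is skipped, the first makes at least two moves. Indeed, a single move up triggers the second loop, and a first move down occurs only when $h(T)>h(0)$, in which case convexity gives $h(\beta T)<h(T)$ and the loop continues. If the second loop runs, then $h(T/\beta)\ge h(T)$, and we count the reset from $T/\beta$ to $T$ as a move down.

Either way, the search ends with two moves in the same direction, of which the first does not raise $h$ and the second does not lower it. The output is the smallest of the three points involved, so
\[
h(t)\ge h(t/\beta)\le h(t/\beta^2).
\]
Since $h'$ is strictly increasing, the two signs follow.
\end{proof}

\begin{lemma}
\label{lem:decrease}
The output $t$ satisfies $t>\beta^2\gamma/L$ and $f(x+td)\le f(x)-\frac q{2L}\norm p^2$.
\end{lemma}

\begin{proof}
Since $h'(t/\beta^2)>0$, the upper bound in \eqref{eq:slope} forces $t>\tau:=\beta^2\gamma/L$. Since $h'(t)<0$, the slope is negative on all of $[0,t]$. Therefore
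\[
h(t)-h(0)\le\int_0^\tau h'(s)\,ds\le\norm d^2\int_0^\tau(Ls-\gamma)\,ds
=-\frac q{2L}\,\gamma^2\norm d^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the past, so that $G=\nabla f(x_k)$ is fixed. We claim that $\E\norm{p_k}^2\ge\theta\norm G^2$.
\begin{enumerate}
\item[(a)] Here $p_k=G$.
\item[(b)] The point $p_k$ is the closest to $G$ on a line that contains $g(x_k)$. By \eqref{eq:fd}, $\norm{G-p_k}\le\ts m\Delta\le\ts\norm G$. Hence $\norm{p_k}^2=\norm G^2-\norm{G-p_k}^2\ge(1-\ts^2)\norm G^2$.
\item[(c)] Here $\norm{p_k}^2=(v_k^TG)^2$, and $\E[v_kv_k^T]=I/n$ by symmetry.
\end{enumerate}
Lemma~\ref{lem:decrease} and \eqref{eq:pl} now give
\[
\E[e_{k+1}\mid\text{past}]\le e_k-\frac{q\theta}{2L}\norm G^2\le\Big(1-q\theta\,\frac mL\Big)e_k .
\]
Take expectations and iterate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:FR}]
Since $1-\sqrt{1-z}\le z$ on $[0,1]$, we have $r\le qm/L$. Also $w\le1-\ts^2$ and $e_{k+1}\le e_k$. So Theorem~\ref{thm:main} implies each bound, even with the additive terms deleted.
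\end{proof}

\paragraph{Running past the tolerance}
Corollary~\ref{cor:FR} remains true without the assumption $\norm{x_k-x_*}\ge\Delta$, as long as each $d_k$ is a descent direction. The assumption was used only in case (b). Without it, the same projection argument and \eqref{eq:pl} give $\norm{p_k}^2\ge2m(e_k-\eta)$, where $\eta=\ts^2m\Delta^2/2$. Lemma~\ref{lem:decrease} then yields $e_{k+1}-\eta\le(1-qm/L)(e_k-\eta)$, so the excess $e_k-(1-qm/L)^ke_0$ is at most $\eta$. The excess is also at most $e_0\le\frac L2\norm{x_0-x_*}^2$. It is therefore at most the geometric mean of these two bounds, $\frac12\ts\Delta\sqrt{mL}\,\norm{x_0-x_*}$. Since $C\ge1$ and $m\le L$, both bounds in case (b) follow.

\subsection{Function evaluation complexity}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The sign $h'(t)<0$ and the lower bound in \eqref{eq:slope} give $t<\gamma/m$. Together with Lemma~\ref{lem:decrease}, this shows that $\beta^2A<t_j<B$ for $0\le j<k$.

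Write $t_j=\beta^{-i}t_{j-1}$ with $i\in\mathbb Z$. The bounds on $t_j$ give $i\le\ell(B/t_{j-1})-1$ and $-i\le\ell(t_{j-1}/A)+1$. Every trial step of search $j$ has the form $\beta^{-a}t_{j-1}$ with $a\in\mathbb Z$, where $1\le a\le i+2$ if the search ends moving up and $i\le a\le2$ if it ends moving down. The number of trials is therefore at most
\[
\max\{i+2,\,3-i\}\le\max\big\{1+\ell(B/t_{j-1}),\;4+\ell(t_{j-1}/A)\big\}.
\]
For $j\ge1$ this is at most $4+\ell(B/A)$, and $f(x_j)$ is known from the previous search. For $j=0$ we add one evaluation for $f(x_0)$ and use $\ell(yz)\le\ell(y)+\ell(z)$. The cost of this first search is then at most
\[
\ell(B/A)+\max\big\{2+\ell(A/T_0),\;5+\ell(T_0/B)\big\}
=4+\ell(B/A)+\ell\Big(\max\Big\{\frac{\beta^2A}{T_0},\frac{T_0}{\beta B}\Big\}\Big).
\]
Summing over $j$ completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The guarantees of AELS follow from the two signs $h'(t)<0<h'(t/\beta^2)$. The second shows that the step is long enough, and the first shows that the objective decreases along all of it. Because the resulting estimate depends on the search line and not on the length of the direction vector, exact, approximate, and random gradients share one proof. We have chosen the constant $q$ for brevity and do not claim that the rates are optimal.

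\end{document}
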